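\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\PR}[1]{\Pr\left\{#1\right\}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A Dimension Gap for Sphere Packing Optimal Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
\textit{Elkayam and Feder \cite{EF} proved a source-channel separation theorem over general channels for sources that they call sphere packing optimal (SPO). They asked which sources have this property, and whether it follows from equality of the average and maximum distortion rate functions. In this work we study memoryless sources in $\bR^m$ with finite variance, under squared error. We show that the SPO property is necessary and sufficient for their converse lemma to hold at a distortion level announced by the decoder. Our main result is that the information dimensions of SPO sources with bounded dispersion form exactly the set $[0,m-1]\cup\{m\}$. Every source with bounded dispersion and dimension strictly between $m-1$ and $m$, such as the Cantor source on the line, has prefix codes that operate a fixed number of bits per letter below the rate distortion curve with probability tending to one, at data-dependent distortions that tend to zero. This answers the second question in the negative. We also show that the gap disappears if the assumption on the dispersion is dropped.}

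\section{Introduction}

Shannon's separation theorem \cite{Shannon} says that a memoryless channel which delivers a memoryless source at distortion $d$ has capacity at least $R(d)$. Agarwal, Mitter and Sahai \cite{AMS} extended this to general channels. Elkayam and Feder \cite{EF} gave an information spectrum proof, based on a lossy version of the Verd\'u--Han converse lemma \cite{VH}. Their proof uses only one feature of the source. There must be a single typical set inside which every ball, of every radius $d$, has probability at most $e^{-nR(d)+o(n)}$. Such a source is called \textbf{sphere packing optimal} (SPO).

The examples in \cite{EF} are the finite memoryless sources and the Gaussian source. That paper asks which other sources are SPO and whether the condition can be relaxed. It also asks whether a source must be SPO when its rate functions for average and for maximum distortion agree, which would bring in the stationary ergodic sources.

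When the distortion level is fixed in advance, bounds of this kind are well understood. Kieffer \cite{Kieffer} showed that $R(d)$ bounds the rate along almost every realization of an ergodic source. For memoryless sources, Kontoyiannis \cite{Kont} and Kostina and Verd\'u \cite{KV12,KV13} obtained second order refinements in terms of the tilted information. At low distortion, the growth of $R(d)$ is given by the information dimension \cite{KD}, and finer results are available for densities \cite{LZ,Kostina} and for fractal sources \cite{RBK}. These results concern one prescribed level at a time. The SPO condition concerns all levels together, and we show that this is a geometric restriction on the source.

In this paper we consider memoryless sources in $\bR^m$ with finite variance, under squared error. We first give the SPO condition two operational forms. It is equivalent to the converse lemma of \cite{EF} at a level announced by the decoder. It is also equivalent to the statement that prefix codes can beat $R(D)$ by a fixed margin only with vanishing probability, where $D$ is the instantaneous distortion.

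We then determine the information dimensions of SPO sources with bounded dispersion. They form the set $[0,m-1]\cup\{m\}$. So on the line no such source has fractional dimension, while in the plane every dimension between $0$ and $1$ occurs, and none strictly between $1$ and $2$. Under the same assumption, a source inside the gap has prefix codes that beat $R(D)$ by a fixed margin with probability tending to one. These codes necessarily work at distortions that depend on the data and tend to zero, so the separation theorem at a fixed level is not affected. Finally, we construct SPO sources with unbounded dispersion at every dimension in the gap.

The closest result we know in source coding is that of Dembo and Kontoyiannis \cite{DK}. They showed, for finite reproduction alphabets, that the tilted information is constant only in exceptional cases. Our gap resembles Marstrand's theorem \cite{Marstrand} that exact densities exist only in integer dimensions. We borrow from that subject the method of magnifying a measure, and from Kirchheim and Preiss \cite{KP} the use of the analyticity of Gaussian convolutions.

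\section{Preliminaries}

\subsection{Notation}

Rates are in nats. A \emph{source} is a sequence $S_1,S_2,\dots$ of independent copies of a random vector $S\in\bR^m$ with law $\mu$ and $\E|S|^2<\infty$. For $s,z\in(\bR^m)^n$ let
$$d_n(s,z)=\frac1n\sum_{i=1}^n|s_i-z_i|^2,\qquad B(z,d)=\{s:d_n(s,z)\le d\}.$$
Shannon's rate distortion function is $R(d)$, with $R(0)=\lim_{d\downarrow0}R(d)\le\infty$. All sets and maps are Borel.

\subsection{Definitions}

\begin{definition}[Light sets, SPO source]
A set $A\subset(\bR^m)^n$ is \textbf{$\gamma$-light} if
$$\mu^n(A\cap B(z,d))\le e^{-n(R(d)-\gamma)}$$
for all $z$ and all $d>0$, and hence also for $d=0$. A source is \textbf{SPO} if for every $\gamma>0$ there are $\gamma$-light sets $A_n$ with $\mu^n(A_n)\to1$. It is \textbf{strongly non-SPO} if, for some $\gamma>0$, every sequence of $\gamma$-light sets has $\mu^n(A_n)\to0$.
\end{definition}

Letting $\gamma$ tend to zero slowly with $n$ shows that this is the SPO condition of \cite{EF}.

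\begin{definition}[Dimension, regular source]
Partition $\bR^m$ into the cubes $e^{-t}(j+[0,1)^m)$, $j\in\mathbb Z^m$, which we call $t$-cubes. Let $\rho_t(s)$ be the probability of the $t$-cube containing $s$, and let $H_t=-\E\ln\rho_t(S)$. The \textbf{information dimension} is $\lim_{t\to\infty}H_t/t$, and the upper dimension is the corresponding upper limit. The source has \textbf{bounded dispersion} if the variables $\ln\rho_t(S)+H_t$, for $t$ large, are bounded in $L^2$. It is \textbf{regular} if they are uniformly integrable, which is a weaker requirement.
\end{definition}

\begin{remark}\label{rem:cantor}
The Cantor source of dimension $\alpha\in(0,1)$ is the law of $(1-\theta)\sum_{j\ge0}B_j\theta^j$, where $\theta=2^{-1/\alpha}$ and the $B_j$ are independent fair bits. For $t\ge0$, an interval of length $e^{-t}$ has probability $O(e^{-\alpha t})$, and $O(e^{\alpha t})$ such intervals cover the support. So $e^{\alpha t}\rho_t(S)$ and its reciprocal have bounded means. Hence the source has dimension $\alpha$ and bounded dispersion. The same holds, with $\alpha=1$, for the uniform law on $[0,1]$.
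\end{remark}

\begin{definition}[JSCC scheme with an announced level]
For each $n$, the encoder maps $S^n$ to the input $X$ of an arbitrary channel with output $Y$. The decoder maps $Y$ to a reproduction $z(Y)$ and a number $\hat d(Y)>0$. The instantaneous distortion is $D=d_n(S^n,z(Y))$. The information density is $i(X;Y)=\frac1n\ln\frac{\dd P_{XY}}{\dd(P_X\times P_Y)}$, taken as $+\infty$ on the singular part.
\end{definition}

For example, a receiver that knows the state of a fading channel may announce the distortion it expects in that state.

\begin{definition}[Prefix code]
A prefix code maps $S^n$ into a prefix-free set of binary words, and maps each word to a reproduction. Its instantaneous rate $L$ is the length of the word multiplied by $(\ln2)/n$. Its instantaneous distortion is again denoted $D$.
\end{definition}

\subsection{Tilted Information Notation}

For $t\in\bR$ let $G_t(s)=\exp(-e^{2t}|s|^2)$, and let
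$$\psi(t)=\min_Q\ \E\left[-\ln (Q*G_t)(S)\right],$$
where $Q$ ranges over probability measures on $\bR^m$. Fix a minimizer $Q_t$ and put
$$Z_t=Q_t*G_t,\qquad \xi_t=\ln Z_t+\psi(t),\qquad \delta_t(s)=\frac{2e^{2t}}{Z_t(s)}\int|s-z|^2G_t(s-z)\,Q_t(\dd z).$$
Then $\E\xi_t(S)=0$, and $-\xi_t$ is the centered tilted information of \cite{Kont,KV12} at slope $-e^{2t}$. The next lemma collects standard facts, cf.\ \cite{Csiszar,KD}.

\begin{lemma}\label{lem:basic}
The minimum above is attained, and the following hold.
\begin{itemize}
\item[(a)] $\E[G_t(S-z)/Z_t(S)]\le1$ for every $z\in\bR^m$.
\item[(b)] $\psi(t)=\inf_{d>0}(R(d)+e^{2t}d)$, and $R(d)=\sup_t(\psi(t)-e^{2t}d)$ for $d>0$.
\item[(c)] $\psi$ is nondecreasing and $m$-Lipschitz, $\psi(-\infty)=0$, and $\psi'(t)=\E\delta_t(S)$ wherever $\psi'$ exists.
\item[(d)] $\int_I Z_t^{-1}\dd\mu\le e^m$ for every $t$-cube $I$. The ratios $Z_t(S)/\rho_t(S)$ and $\rho_t(S)/Z_t(S)$ have means bounded by a constant depending only on $m$.
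\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:basic}.
\end{proof}

By (d), $\psi(t)=H_t+O(1)$, and $\xi_t(S)$ differs from $\ln\rho_t(S)+H_t$ by a variable that is bounded in $L^2$. So dimension, regularity and bounded dispersion can all be read from $\psi$ and $\xi_t$. The variance of $\xi_t(S)$ is the rate-dispersion function of \cite{KV12}, which explains the name.

\section{Joint Source Channel Lemma (Announced Level)}

We begin with the operational meaning of the SPO condition. The first bound below is the argument of \cite[Lemma 2]{EF}, with the level allowed to depend on the channel output.

\begin{lemma}[Converse lemma]\label{lem:converse}
If $A$ is $\gamma$-light, then every JSCC scheme and every prefix code satisfy, respectively,
\begin{align*}
\PR{D\le\hat d(Y),\ i(X;Y)\le R(\hat d(Y))-2\gamma}&\le\mu^n(A^c)+e^{-n\gamma},\\
\PR{L\le R(D)-2\gamma}&\le\mu^n(A^c)+e^{-n\gamma}.
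\end{align*}
\end{lemma}
\begin{proof}
Where $i$ is finite, the law of $(S^n,Y)$ has density $e^{ni}$ with respect to $\mu^n\times P_Y$. So the part of the first event on which $S^n\in A$ has probability at most
$$\int e^{n(R(\hat d(y))-2\gamma)}\,\mu^n\big(A\cap B(z(y),\hat d(y))\big)\,P_Y(\dd y)\le e^{-n\gamma}.$$
Next consider a word with rate $l$ and reproduction $z$. The set $\{s:R(d_n(s,z))\ge l+2\gamma\}$ is an increasing union of balls $B(z,d)$ with $R(d)\ge l+2\gamma$. Its intersection with $A$ therefore has probability at most $e^{-n(l+\gamma)}$. Sum over the words and use Kraft's inequality.
\end{proof}

\begin{theorem}[Operational forms of the SPO condition]\label{thm:oper}
The following are equivalent.
\begin{itemize}
\item[(a)] The source is SPO.
\item[(b)] For every $\gamma>0$ and every sequence of channels and JSCC schemes,
$$\PR{D>\hat d(Y)}\ge\PR{i(X;Y)\le R(\hat d(Y))-\gamma}-o(1).$$
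\item[(c)] For every $\gamma>0$ and every sequence of prefix codes, $\PR{L\le R(D)-\gamma}\to0$.
\end{itemize}
If the source is strongly non-SPO, then for some $\gamma>0$ there are prefix codes with $\PR{L\le R(D)-\gamma}\to1$. There are also finite channels and schemes for which the two probabilities in (b) tend to $0$ and $1$, respectively.
\end{theorem}
\begin{proof}
Lemma \ref{lem:converse} shows that (a) implies (b) and (c). The other statements follow from a standard exhaustion argument.

Fix $n$ and $\gamma$. Call a set $F$ heavy if $F\subset B(z,d)$ and $\mu^n(F)>e^{-n(R(d)-2\gamma)}$ for some $z$ and some $d>0$. Take a maximal family of disjoint heavy sets $F_j$, with parameters $(z_j,d_j)$. The family is countable, since its members have positive probability. By maximality, the complement $A_n$ of its union is $2\gamma$-light. Keep finitely many sets $F_1,\dots,F_J$ with total probability at least $1-\mu^n(A_n)-1/n$, and let $F_0$ be the rest of the space.

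Send the index $j$ of the set containing $S^n$ over a noiseless channel. For $j\ge1$ the decoder outputs $z_j$ and announces $d_j$. On $F_j$ we then have
$$D\le d_j,\qquad i(X;Y)=-\tfrac1n\ln\mu^n(F_j)<R(d_j)-2\gamma.$$
For $j=0$ it outputs $0$ and announces a level so large that $\PR{D>\hat d(Y)}\le1/n$.

There is also a prefix code with a word of length $1$ for $F_0$, and a word of length $1+\lceil-\log_2\mu^n(F_j)\rceil$ with reproduction $z_j$ for each $j\ge1$. For large $n$ and $j\ge1$ it has $L\le R(d_j)-\gamma\le R(D)-\gamma$ on $F_j$.

Thus the events $\{i(X;Y)\le R(\hat d(Y))-\gamma\}$ and $\{L\le R(D)-\gamma\}$ both have probability at least $1-\mu^n(A_n)-1/n$. Either of (b) and (c) forces $\mu^n(A_n)\to1$, which gives (a). For a strongly non-SPO source and small $\gamma$ we have $\mu^n(A_n)\to0$, which gives the last two statements.
\end{proof}

\section{Dimension Theorems}

\subsection{An equivalent form of lightness}

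It is convenient to replace balls by Gaussian weights. Let
$$\Phi_A(t)=\sup_{z}\int_A\prod_{i=1}^nG_t(s_i-z_i)\,\mu^n(\dd s),$$
which is nonincreasing in $t$, and consider the condition
\begin{equation}\label{eq:L}
\Phi_A(t)\le e^{-n(\psi(t)-\gamma)}.
\end{equation}

\begin{lemma}\label{lem:laplace}
Let $\gamma>0$.
\begin{itemize}
\item[(a)] If \eqref{eq:L} holds for all $t$, then $A$ is $\gamma$-light.
\item[(b)] If $A$ is $\gamma$-light and $n\ge2$, then $\Phi_A(t)\le2^mn\,e^{-n(\psi(t)-\gamma)}$ for all $t$.
\item[(c)] If $\sum_i\xi_t(s_i)\le n\gamma/2$ on $A$, then \eqref{eq:L} holds throughout $[t,t+\gamma/(2m)]$.
\item[(d)] For every $t_0$ there are sets $A_n$ with $\mu^n(A_n)\to1$ that satisfy \eqref{eq:L} for all $t\le t_0$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\lambda=e^{2t}$.

(a) We have $\mu^n(A\cap B(z,d))\le e^{n\lambda d}\Phi_A(t)$. Optimize over $t$ using Lemma \ref{lem:basic}(b).

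(b) Lemma \ref{lem:basic}(b,c) gives $R(v)+\lambda(1-1/n)v\ge\psi(t)+\frac m2\ln(1-1/n)$. The integral defining $\Phi_A(t)$ therefore equals
$$\int_0^\infty n\lambda e^{-n\lambda v}\mu^n(A\cap B(z,v))\,\dd v\le(1-1/n)^{-mn/2}e^{-n(\psi(t)-\gamma)}\int_0^\infty n\lambda e^{-\lambda v}\dd v.$$
The last integral is $n$, and $(1-1/n)^{-n}\le4$.

(c) On $A$ we have $\prod_iZ_t(s_i)\le e^{-n(\psi(t)-\gamma/2)}$. Lemma \ref{lem:basic}(a) then gives $\Phi_A(t)\le e^{-n(\psi(t)-\gamma/2)}$. On the stated interval $\Phi_A$ does not increase, and $\psi$ increases by at most $\gamma/2$.

(d) Condition \eqref{eq:L} is trivial when $\psi(t)\le\gamma$. Finitely many of the intervals in (c) cover the remaining $t\le t_0$. Apply the law of large numbers to each of them.
\end{proof}

\begin{remark}\label{rem:fixed}
For $d\ge d_0>0$ the supremum in Lemma \ref{lem:basic}(b) may be restricted to $t\le t_0(d_0)$. By (d), every memoryless source therefore satisfies the SPO bound at all levels $d\ge d_0$. In particular, the converse lemma of \cite{EF} holds for it at each fixed positive level. For the same reason, the codes in the last part of Theorem \ref{thm:oper} have $D\to0$ in probability.
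\end{remark}

Averaging over $z$ with law $Q_t^n$ in (b) shows that every $\gamma$-light set $A$, with $n\ge2$, satisfies
\begin{equation}\label{eq:tilt}
\int_A\prod_{i=1}^ne^{\xi_t(s_i)}\,\mu^n(\dd s)\le2^mn\,e^{n\gamma}\qquad\text{for all }t.
\end{equation}

\subsection{Excluded dimensions}

The argument has two steps. First we fix $n$ in \eqref{eq:tilt} and let $t\to\infty$. This shows that the tilted information cannot keep oscillating as the resolution grows. The statement is analogous to the total boundedness of Glivenko--Cantelli classes \cite{Talagrand}, and the proof uses strict convexity to pass from weak to strong convergence, as in \cite{Visintin}.

\begin{lemma}[Compactness]\label{lem:compact}
Let the source be regular and not strongly non-SPO. Then every sequence $t_k\to\infty$ has a subsequence along which $\xi_{t_k}(S)$ converges in probability.
\end{lemma}
\begin{proof}
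Suppose that some sequence has no such subsequence. Convergence in probability comes from a complete metric, so after passing to a subsequence there is $a>0$ with
$$\mu\{|\xi_{t_k}-\xi_{t_l}|>2a\}>4a\qquad(k\ne l).$$
Put $c=e^{-a}-1+a>0$ and $\gamma=\frac a4\ln(1+c)$. By regularity there is $M$ such that $\mu\{\xi_{t_k}>M\}\le a$ and $\E(\xi_{t_k}(S)-M)^+\le\gamma$ for all $k$. Let $\zeta_k=\min(\xi_{t_k},M)$. By the Dunford--Pettis theorem we may assume that, weakly in $L^1(\mu)$,
$$\zeta_k\to\zeta,\qquad e^{\zeta_k}\to u,\qquad 1\{|\zeta_k-\zeta|>a\}\to\chi.$$
Then $\zeta\le M$, $\E\zeta(S)\ge-\gamma$ and $0\le\chi\le1$. Since $\mu\{|\zeta_k-\zeta_l|>2a\}>2a$ for $k\neq l$, at most one $k$ has $\mu\{|\zeta_k-\zeta|>a\}\le a$. Hence $\E\chi(S)\ge a$.

The inequality $e^v\ge1+v+c\,1\{|v|>a\}$ gives
$$e^{\zeta_k}\ge e^\zeta\big(1+\zeta_k-\zeta+c\,1\{|\zeta_k-\zeta|>a\}\big).$$
Because $e^\zeta$ is bounded, we may take weak limits and obtain $u\ge e^\zeta(1+c\chi)$. Since $\ln(1+c\chi)\ge\chi\ln(1+c)$,
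\begin{equation}\label{eq:gain}
\E\ln u(S)\ge-\gamma+a\ln(1+c)=3\gamma.
\end{equation}

Fix $n\ge2$ and a $\gamma$-light set $A$. The functions $\prod_ie^{\zeta_k(s_i)}$ are bounded by $e^{nM}$. Their integrals over product sets converge to those of $\prod_iu(s_i)$, so the same is true over every Borel set. By \eqref{eq:tilt}, $\int_A\prod_iu(s_i)\,\mu^n(\dd s)\le2^mn\,e^{n\gamma}$. Therefore
$$\mu^n(A)\le\PR{\sum_{i=1}^n\ln u(S_i)<2n\gamma}+2^mn\,e^{-n\gamma}.$$
By \eqref{eq:gain} and the law of large numbers, the right side tends to zero. So the source is strongly non-SPO, a contradiction.
\end{proof}

In the second step we magnify a small cube. Compactness makes $Z_t$ nearly constant on most of the mass in the cube. If that mass is too spread out to lie on a hypersurface, analyticity makes $Z_t$ nearly constant on the whole cube. This determines the slope of $\psi$.

\begin{lemma}[Rigidity]\label{lem:rigid}
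Let the source be as in Lemma \ref{lem:compact}, and let $\beta>m-1$ and $0<\eta<m$. There is $T>0$ such that $\E\delta_t(S)>m-\eta$ for every $t\ge T$ that satisfies
\begin{equation}\label{eq:growth}
\psi(t+v)-\psi(t)\ge\beta v-m\qquad(0\le v\le T).
\end{equation}
\end{lemma}
\begin{proof}
Otherwise there are $t_k\ge k$ that satisfy \eqref{eq:growth} for $0\le v\le k$ and have $\E\delta_{t_k}(S)\le m-\eta$. By Lemma \ref{lem:compact} we may assume that $\xi_{t_k}$ converges in probability. The limit can be approximated in probability by uniformly continuous functions. So there are numbers $\epsilon_k\to0$ and functions $\bar\xi_k$, constant on $t_k$-cubes, with $\mu\{|\xi_{t_k}-\bar\xi_k|>\epsilon_k\}\to0$. Put $p=\eta/(2m)$ and fix $\beta'\in(m-1,\beta)$.

\emph{A set of large probability.} Regularity gives $\E|\ln\rho_t(S)+\psi(t)|\le C$ for all large $t$. For large $k$ and integers $j\le k$, Markov's inequality and \eqref{eq:growth} give
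$$\mu\{\rho_{t_k+j\ln2}>2^{-j\beta'}\rho_{t_k}\}\le\frac{2C}{(\beta-\beta')j\ln2-m},$$
provided the denominator is positive. Choose an infinite set $\mathcal J$ of such integers, so sparse that the right sides sum to at most $p/16$. Let $E_k$ be the set on which
$$|\xi_{t_k}-\bar\xi_k|\le\epsilon_k\qquad\text{and}\qquad\rho_{t_k+j\ln2}\le2^{-j\beta'}\rho_{t_k}\quad\text{for all }j\in\mathcal J,\ j\le k.$$
Then $\mu(E_k^c)\le p/8$ for large $k$.

\emph{Choice of a cube.} For a $t_k$-cube $I$, let $\tau_I$ be the translation and dilation that maps $I$ onto $[0,1)^m$. Let $w(z)=(1+|z|)^{-m-1}$. Consider three properties of $I$:
\begin{itemize}
\item[(i)] $\delta_{t_k}\le m-\eta/2$ at some point of $I$;
\item[(ii)] $\mu(I\cap E_k)\ge\mu(I)/2$;
\item[(iii)] $\int w(\tau_Iz)\,Q_{t_k}(\dd z)\le N\mu(I)$.
\end{itemize}
Since $\delta_{t_k}\ge0$, Markov's inequality shows that the cubes with (i) have total probability at least $1-\frac{m-\eta}{m-\eta/2}\ge p$. The cubes that violate (ii) have total probability at most $2\mu(E_k^c)\le p/4$. The sum $\sum_Iw(\tau_Iz)$ is bounded by a constant depending only on $m$. So for a large fixed $N$, the cubes that violate (iii) have total probability at most $p/4$. Hence some cube $I_k$ of positive probability has all three properties.

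\emph{Magnification.} Let $\sigma_k$ and $q_k$ be the images under $\tau_{I_k}$ of $\mu|_{I_k\cap E_k}/\mu(I_k)$ and $Q_{t_k}/\mu(I_k)$. Put $\phi_k=q_k*G_0$. Direct computation gives
\begin{equation}\label{eq:laplacian}
\phi_k(\tau_{I_k}s)=\frac{Z_{t_k}(s)}{\mu(I_k)},\qquad\frac{\Delta\phi_k}{\phi_k}(\tau_{I_k}s)=2\delta_{t_k}(s)-2m,
\end{equation}
where $\Delta$ is the Laplacian. By (ii) and (iii), along a subsequence $\sigma_k$ converges weakly to a measure $\sigma$ on $[0,1]^m$ of mass at least $1/2$, and $q_k$ converges vaguely to a measure $q$ with $\int w\,\dd q\le N$.

The function $G_0$ and its derivatives decay faster than $w$. Thus $\phi_k$ converges to $\phi=q*G_0$ uniformly on $[0,1]^m$, together with each derivative. The integral defining $\phi$ converges locally uniformly on $\mathbb C^m$, so $\phi$ is real analytic on $\bR^m$. By Lemma \ref{lem:basic}(d), the maximum of $\phi_k$ on the cube is at least $e^{-m}$. Hence $q\ne0$, and $\phi$ is positive everywhere.

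The oscillation of $\ln\phi_k$ on the support of $\sigma_k$ is at most $2\epsilon_k$. Every point in the support of $\sigma$ is a limit of points in the supports of the $\sigma_k$. So $\phi$ takes a single value $\phi_*$ on the support of $\sigma$.

\emph{The limit is constant.} For $j\in\mathcal J$ and $k\ge j$, each dyadic cube of side $2^{-j}$ has $\sigma_k$-mass at most $2^{-j\beta'}$. So each open ball of radius $2^{-j}$ has $\sigma$-mass at most $3^m2^{-j\beta'}$. A compact piece of a smooth hypersurface (a point, if $m=1$) is covered by $O(2^{j(m-1)})$ such balls. Since $\beta'>m-1$, every smooth hypersurface is $\sigma$-null.

Suppose that $\phi$ is not constant. At each zero of the analytic function $\phi-\phi_*$, some derivative is nonzero. Taking one of least order, we find a multi-index $\nu$ such that $\partial^\nu(\phi-\phi_*)$ vanishes there and has nonzero gradient. Hence $\{\phi=\phi_*\}$ is covered by countably many smooth hypersurfaces, which is impossible since $\sigma\ne0$.

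So $\phi$ is a positive constant, and $\Delta\phi_k/\phi_k\to0$ uniformly on the cube. But (i) and \eqref{eq:laplacian} give a point of the cube at which $\Delta\phi_k/\phi_k\le-\eta$. This is a contradiction.
\end{proof}

\begin{theorem}[Dimension gap]\label{thm:gap}
Let a regular memoryless source in $\bR^m$ have upper information dimension greater than $m-1$. Then either its information dimension exists and equals $m$, or it is strongly non-SPO.
\end{theorem}
\begin{proof}
Assume that the source is not strongly non-SPO. Choose $\beta$ with $m-1<\beta<\limsup\psi(t)/t$. Let $0<\eta<m-\beta$, and take $T$ from Lemma \ref{lem:rigid}. The function $f(t)=\psi(t)-\beta t$ is $m$-Lipschitz, and $\limsup_{t\to\infty}f(t)=\infty$. Call $b\ge T$ a \emph{base} if $f\ge f(b)$ on $[b,b+T]$.

There are arbitrarily large bases. Indeed, given $b_0\ge T$, choose $b_1>b_0$ with $f(b_1)>f(b_0)+mT$. Let $b$ be the last point of $[b_0,b_1]$ at which $f=f(b_0)$. Then $b_1-b>T$ and $f\ge f(b)$ on $[b,b_1]$.

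Now let $b$ be a base, and let $b'=\max(b-1,T)$. For $t\in[b',b]$ and $v\in[0,T]$ we have $f(t+v)\ge f(t)-m$. When $t+v\le b$ this is the Lipschitz bound, and otherwise $f(t+v)\ge f(b)\ge f(t)-m$. So every such $t$ satisfies \eqref{eq:growth}. Lemmas \ref{lem:rigid} and \ref{lem:basic}(c) give $\psi'>m-\eta>\beta$ almost everywhere on $[b',b]$. Thus $f$ increases on this interval, and $b'$ is again a base.

Repeating this step from arbitrarily large bases gives $\psi'>m-\eta$ almost everywhere on $[T,\infty)$. Since $\eta$ can be arbitrarily small, $\psi(t)/t\to m$.
\end{proof}

\begin{corollary}\label{cor:cantor}
Every regular memoryless source in $\bR^m$ with dimension in $(m-1,m)$ has a constant $\gamma>0$ and prefix codes with
$$\PR{L\le R(D)-\gamma}\to1.$$
This applies to each Cantor source of Remark \ref{rem:cantor}. In particular, equality of the average and maximum distortion rate functions does not imply the SPO property.
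\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:oper} and \ref{thm:gap}. A Cantor source is memoryless and bounded, so by the classical coding theorem both of its rate functions equal $R(d)$.
\end{proof}

\begin{remark}
A weaker failure is easy to see for sparse sources, which are not regular. Let $S$ be $0$ with probability $1/2$, and uniform on $[1,2]$ otherwise. Then $\xi_t(S)/t\to\frac12-1\{S\ne0\}$ in probability. By \eqref{eq:tilt}, a light set misses almost every block with fewer than $n/2$ nonzero letters, so the source is not SPO. Here some blocks simply have smaller dimension than others. For the Cantor source all blocks have the same dimension, and the failure still has probability tending to one.
\end{remark}

\subsection{Attained dimensions}

The next theorem shows that the gap cannot be widened, and that regularity cannot be omitted.

\begin{theorem}[SPO sources]\label{thm:examples}
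The following hold for memoryless sources in $\bR^m$ with finite variance.
\begin{itemize}
\item[(a)] A discrete source with finite entropy is SPO. So is a source with a density and finite differential entropy.
\item[(b)] For every $\alpha\in[0,m-1]\cup\{m\}$ there is an SPO source with bounded dispersion and dimension $\alpha$.
\item[(c)] For every $\alpha\in(m-1,m)$ there is an SPO source with dimension $\alpha$, necessarily not regular.
\end{itemize}
Consequently, the information dimensions of SPO sources with bounded dispersion form exactly the set $[0,m-1]\cup\{m\}$, and the same is true for regular SPO sources.
\end{theorem}
\begin{proof}
(a) If the entropy is finite, then $R$ and $\psi$ are bounded. Choose $t_0$ with $\psi(t_0)\ge\psi(\infty)-\gamma$. The sets of Lemma \ref{lem:laplace}(d) then satisfy \eqref{eq:L} for all $t$, with $2\gamma$ in place of $\gamma$.

Now let $S$ have density $p$ and finite differential entropy $h$. Linder and Zamir \cite{LZ} proved that, when the variance is finite, $R(d)=h-\frac m2\ln(2\pi ed/m)+o(1)$ as $d\to0$. Taking $d=me^{-2t}/2$ in Lemma \ref{lem:basic}(b) gives
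$$\psi(t)\le h+mt-\tfrac m2\ln\pi+o(1).$$
The set $A=\{\sum_i\ln p(s_i)\le-n(h-\gamma/2)\}$ has probability tending to one, and
$$\Phi_A(t)\le e^{-n(h-\gamma/2)}(\pi e^{-2t})^{mn/2}.$$
So $A$ satisfies \eqref{eq:L} for all $t\ge t_0(\gamma)$. Intersect it with the set from Lemma \ref{lem:laplace}(d).

(b,c) Consider a source made of two independent SPO components, with functions $\psi_1,\psi_2$. Product measures $Q$ give $\psi\le\psi_1+\psi_2$, and $\Phi$ is multiplicative on products of sets. By Lemma \ref{lem:laplace}(a,b), the combined source is SPO. Since $\ln\rho_t$ is additive, dimensions add and bounded dispersion is preserved.

Constant coordinates and uniform coordinates therefore give all integer dimensions. For each $\alpha\in(0,1)$, Appendix \ref{app:plane} constructs an SPO source in $\bR^2$ with bounded dispersion and dimension $\alpha$. Adding $m-2$ coordinates, each uniform or constant, completes (b). Appendix \ref{app:line} constructs an SPO source in $\bR$ with dimension $\alpha$. Adding $m-1$ uniform coordinates gives (c). The remaining assertions follow from Theorem \ref{thm:gap}.
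\end{proof}

\section{Further Research}
Several questions remain open.
\begin{itemize}
\item The margin $\gamma$ in Corollary \ref{cor:cantor} comes from a compactness argument. What is its largest value for the middle-thirds Cantor source, and how fast must $D$ tend to zero?
\item Lemma \ref{lem:rigid} uses the analyticity of the Gaussian kernel. Is there a gap under absolute error?
\item We have determined the possible dimensions. A geometric description of all the SPO sources of a given dimension is still missing.
\end{itemize}

\appendices

\section{SPO Sources of Fractional Dimension}

Fix $\alpha\in(0,1)$.

\subsection{A source in the plane with vanishing dispersion}\label{app:plane}

The source is built from regular polygons whose sizes are so different that only one of them matters at each resolution. Identify $\bR^2$ with $\mathbb C$, and put
$$N_k=\lceil e^{\alpha k}\rceil,\quad a_k=e^{-k(k-1)/2},\quad g_k=\frac{a_k}{N_k},\quad\epsilon_k=\sqrt{N_ke^{-k}},\quad b_k=\epsilon_kg_k=\frac{a_{k+1}}{\epsilon_k}.$$
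The numbers $\epsilon_k$ tend to zero exponentially. Fix $k_0\ge1$ with $\epsilon_k^2\le1/8$ for $k\ge k_0$. Let the $U_k$ be independent, with $U_k$ uniform on the $N_k$-th roots of unity, and define
$$S=\sum_{j\ge k_0}a_jU_j,\qquad V_k=\sum_{j=k_0}^ka_jU_j,\qquad h_k=\sum_{j=k_0}^k\ln N_j\sim\alpha k^2/2.$$
We have $|S-V_k|\le2a_{k+1}\le g_k/4$. Two choices of the roots that first differ at index $j\le k$ give values of $V_k$ at distance at least $4g_j-4a_{j+1}\ge g_k$. So $V_k$ is uniform on $e^{h_k}$ points with mutual distances at least $g_k$.

Given a large $t$, choose $k$ with $b_k\le e^{-t}\le b_{k-1}$, and write $\epsilon=\epsilon_k$. Let
$$\Gamma_k(v)=\max_z\E\,G_v(a_kU_k-z)\in[1/N_k,1],\qquad\Lambda=e^{-h_{k-1}}\Gamma_k(t).$$
By identity \eqref{eq:heat} below, $-\ln\Gamma_k$ is nondecreasing and $2$-Lipschitz. The remainder $\omega=S-V_k$ satisfies $e^t|\omega|\le2\epsilon$. From $\big||z+\omega|^2-|z|^2\big|\le\epsilon|z|^2+(1+1/\epsilon)|\omega|^2$ we get, for all $z$,
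\begin{equation}\label{eq:perturb}
e^{-8\epsilon}G_{t+\epsilon}(z)\le G_t(z+\omega)\le e^{8\epsilon}G_{t-\epsilon}(z).
\end{equation}

Fix $z$. At most one value of $V_{k-1}$ is at distance less than $g_{k-1}/2$ from $z$. By \eqref{eq:perturb}, it contributes at most $e^{10\epsilon}\Lambda$ to $\E G_t(S-z)$. For all other values $|S-z|\ge g_{k-1}/4$, and so
$$G_t(S-z)\le\exp\big(-1/(16\epsilon_{k-1}^2)\big)=o(e^{-h_k})=o(\Lambda).$$
Hence, as $t\to\infty$,
\begin{equation}\label{eq:upper}
\sup_z\E G_t(S-z)\le(1+o(1))\Lambda.
\end{equation}

Next let $z^*$ attain $\Gamma_k(t+\epsilon)$, and let $Q$ be the law of $V_{k-1}+z^*U_k$. By rotation symmetry, $\E G_{t+\epsilon}(a_ku-z^*U_k)=\Gamma_k(t+\epsilon)$ for every $N_k$-th root of unity $u$. In $(Q*G_t)(S)$, keep only the terms that have the same value of $V_{k-1}$ as $S$. Then \eqref{eq:perturb} gives
\begin{equation}\label{eq:lower}
(Q*G_t)(S)\ge e^{-10\epsilon}\Lambda\qquad\text{almost surely}.
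\end{equation}
Thus $e^{-\psi(t)}\ge e^{-10\epsilon}\Lambda$, and \eqref{eq:upper} yields $\sup_z\E G_t(S-z)\le e^{-\psi(t)+o(1)}$. So the whole space satisfies \eqref{eq:L} for $t\ge t_0(\gamma)$. By Lemma \ref{lem:laplace}(a,d), the source is SPO.

Averaging \eqref{eq:upper} over $Q_t$ gives $\E[Z_t(S)/\Lambda]\le1+o(1)$. Averaging Lemma \ref{lem:basic}(a) over $Q$ and using \eqref{eq:lower} gives $\E[\Lambda/Z_t(S)]\le1+o(1)$. Since $v^2\le e^v+e^{-v}-2$, it follows that $\ln(Z_t(S)/\Lambda)\to0$ in $L^2$. Hence the variance of $\xi_t(S)$ tends to zero, and $\psi(t)=-\ln\Lambda+o(1)$. Finally, $h_{k-1}\le-\ln\Lambda\le h_k$ and $t\sim k^2/2$, so the dimension is $\alpha$.

\subsection{A source on the line that is not regular}\label{app:line}

Let $\Theta$ have the Cantor law of dimension $\alpha$. Let $K\ge2$ be an independent integer with $P_K(k)$ proportional to $1/(k^2\ln k)$, and let
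$$S=e^{-K}(1+\Theta).$$
Note that $K$ is a function of $S$. The idea is that values of $K$ too rare to appear in a block still lower $R(d)$ at very small $d$, which leaves room in the SPO bound.

For $t\ge0$ put $\kappa(t)=\E\min(K,t)=\int_0^t\PR{K>v}\dd v$. The tail $\PR{K>v}$ is of order $1/(v\ln v)$. Hence
\begin{equation}\label{eq:kappa}
\kappa(t)=o(t),\qquad n\PR{K>n}\to0,\qquad\kappa(e^{\sqrt n})-\kappa(n)\to\infty.
\end{equation}

Let $\rho'_t$ be the conditional probability, given $K$, of the $t$-cube containing $S$. Write
$$W_t:=\ln Z_t+\alpha(t-K)^+=\ln\frac{Z_t}{\rho_t}+\ln\frac{\rho_t}{\rho'_t}+\ln\big(\rho'_t\,e^{\alpha(t-K)^+}\big).$$
Each of the three terms, evaluated at $S$, has $\E e^{|\cdot|/3}$ bounded uniformly in $t$. For the first this is Lemma \ref{lem:basic}(d). For the third it is Remark \ref{rem:cantor}, applied conditionally on $K$. For the second, $\E[\rho_t/\rho'_t]\le1$, while $\rho'_t/\rho_t\le1/P_K(K)$ and $\sum_kP_K(k)^{2/3}<\infty$. H\"older's inequality gives $\sup_t\E e^{|W_t|/9}<\infty$. Therefore
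$$\psi(t)=\alpha(t-\kappa(t))+O(1),\qquad\xi_t=W_t-\E W_t+\alpha\big(\min(K,t)-\kappa(t)\big).$$
In particular, the dimension is $\alpha$.

Fix $\gamma>0$, and let $A_n$ be the set of blocks for which
\begin{itemize}
\item[(i)] $K_i\le n$ for all $i$;
\item[(ii)] $\frac1n\sum_i\min(K_i,t)\le\kappa(t)+\gamma/4$ for all $t\in[0,n]$;
\item[(iii)] $\frac1n\sum_iW_t(s_i)\le\E W_t+\gamma/4$ for every multiple $t$ of $\gamma/2$ in $[0,e^{\sqrt n}]$.
\end{itemize}
Each condition has probability tending to one. For (i), use \eqref{eq:kappa}. For (ii), the largest deviation is at most
$$\int_0^n\Big|\frac1n\sum_i1\{K_i>v\}-\PR{K>v}\Big|\,\dd v,$$
whose mean is at most $n^{-1/2}\int_0^n\PR{K>v}^{1/2}\dd v=O(1/\sqrt{\ln n})$. For (iii), Chernoff's bound gives a failure probability $e^{-c(\gamma)n}$ at each of the $O(e^{\sqrt n})$ points.

By (i), condition (ii) extends to all $t\ge0$. So $\sum_i\xi_t(s_i)\le n\gamma/2$ at the points in (iii), and Lemma \ref{lem:laplace}(c) gives \eqref{eq:L} on $[0,e^{\sqrt n}]$.

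Now let $t\ge e^{\sqrt n}$. Summing over cubes gives $\E[G_t(S-z)\mid K]\le c\,e^{-\alpha(t-K)}$ for all $z$. On $A_n$ we have $\sum_iK_i\le n(\kappa(n)+\gamma/4)$. Conditioning on $K_1,\dots,K_n$, we obtain
$$\frac1n\ln\Phi_{A_n}(t)\le-\alpha t+\alpha\kappa(n)+O(1)=-\psi(t)-\alpha\big(\kappa(t)-\kappa(n)\big)+O(1).$$
By \eqref{eq:kappa}, this is at most $-\psi(t)$ for large $n$, uniformly in $t\ge e^{\sqrt n}$. Lemma \ref{lem:laplace}(d) covers $t\le0$. By Lemma \ref{lem:laplace}(a), the source is SPO.

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

\begin{proof}
By Fatou's lemma, $Q\mapsto\E[-\ln(Q*G_t)(S)]$ is lower semicontinuous on the vaguely compact set of measures of mass at most one. Its value at the unit mass at $0$ is $e^{2t}\E|S|^2<\infty$. So it has a minimizer. The minimizer has mass one, since otherwise normalizing it would lower the value.

(a) Compare $Q_t$ with the mixture that gives weight $1-\epsilon$ to $Q_t$ and weight $\epsilon$ to the point $z$. With $V=G_t(S-z)/Z_t(S)-1\ge-1$, minimality gives $\E[\epsilon^{-1}\ln(1+\epsilon V)]\le0$. Let $\epsilon\to0$ and apply Fatou's lemma.

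(b) We have $I(S;\hat S)=\min_Q\E\,\mathrm{KL}(P_{\hat S|S}\|Q)$. The Gibbs variational formula then shows that the infimum of $I(S;\hat S)+e^{2t}\E|S-\hat S|^2$ is $\psi(t)$. This is the first identity. The second follows by convex duality, because $R$ is finite, convex and nonincreasing on $(0,\infty)$ and vanishes for large $d$.

(c) Monotonicity is clear, and $0\le\psi(t)\le e^{2t}\E|S|^2$. For $t<t'$ there is a centered Gaussian law $\mathcal N$ with
\begin{equation}\label{eq:heat}
\mathcal N*G_{t'}=e^{-m(t'-t)}G_t.
\end{equation}
Using $Q_t*\mathcal N$ at resolution $t'$ gives $\psi(t')\le\psi(t)+m(t'-t)$. Using $Q_t$ itself, Jensen's inequality gives, for every real $t'$,
$$\psi(t')\le\psi(t)+\tfrac12\big(e^{2(t'-t)}-1\big)\E\delta_t(S).$$
Taking $t'<t$ shows that $\E\delta_t(S)$ is finite. Equality holds at $t'=t$, which identifies the derivative.

(d) Take $z$ in (a) to be a corner of $I$, so that $G_t(s-z)\ge e^{-m}$ on $I$. This gives $\int_IZ_t^{-1}\dd\mu\le e^m$. Multiplying by $\mu(I)$ and summing over $I$ gives $\E[\rho_t(S)/Z_t(S)]\le e^m$. In the other direction,
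$$\E\frac{Z_t(S)}{\rho_t(S)}\le\int\sum_I\sup_{s\in I}G_t(s-z)\,Q_t(\dd z),$$
and the sum is bounded by a constant depending only on $m$.
\end{proof}

\end{document}
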